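\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\xcalV}{\widehat{\mathcal{V}}}
\newcommand{\xPhi}{\widehat{\Phi}}
\newcommand{\barpi}{\bar{\pi}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\given}{\,|\,}

\title{Subprocess-Constrained Markov Decision Processes\\ via a Single Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
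In a subprocess-constrained Markov decision process (S-CMDP), the expected discounted future cost must stay below a state-dependent threshold after every reachable history.
Gan and Mandal proved, by iterating an operator on sets of reward--cost vectors, that a policy losing at most $\epsilon$ in reward and exceeding each threshold by at most $\delta$ can be computed in polynomial time.
We give a simpler proof.
Label each history by its rounded future cost, and record how often each labeled transition occurs.
These frequencies satisfy a linear program of polynomial size, and every solution of that program is a finite Markov chain that exceeds no threshold by more than $\delta$.
Solving the program once therefore suffices, and no reward is lost: we obtain $\epsilon=0$.
\end{abstract}

\section{Introduction}

A constrained Markov decision process (CMDP) asks for a policy of maximum expected reward whose expected cost, measured from the start, stays within a bound.
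Its standard solution is a linear program (LP) whose variables are the discounted frequencies of state--action pairs, known as an \emph{occupancy measure} \citep{altman}.

The subprocess-constrained MDPs (S-CMDPs) of \citet{ganmandal} impose a cost bound after every reachable history.
There are then infinitely many constraints, and good policies need memory.
The main algorithmic result of Gan and Mandal, their Theorem~12, is that an approximately optimal and approximately feasible policy can still be computed in polynomial time.
Their proof builds a polygon of reward--cost vectors for each state by \emph{value-set iteration}, solving one LP per grid point in every round.
It then extracts the policy by solving a further LP at each step of the history, and bounds the bit lengths of the successive solutions.

\subsection{Our Work and Contributions}

We show that the standard LP method already solves S-CMDPs once a rounded cost budget is attached to the state.
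\begin{itemize}
\item
We reduce the problem to {\bf one linear program}.
It is the occupancy-measure LP on state--budget pairs, with one additional inequality per pair.
The proof consists of turning a policy into a solution (Lemma~\ref{lmm:complete} and Corollary~\ref{crl:complete}) and a solution into a policy (Lemma~\ref{lmm:sound}).
It uses no value sets, no fixed point, and no iteration.

\item
The resulting policy has {\bf no loss in reward} (Theorem~\ref{thm:main}), because rewards are never rounded.
The running time is polynomial in the input size, $1/\delta$, and $1/(1-\gamma)$.
Evaluating the policy at a history takes only matrix--vector products.

\item
Theorem~12 of Gan and Mandal also contains a clause about their particular operator.
Our algorithm does not use that operator, but we add a short proof of the clause, so that {\bf their full statement} is recovered (Theorem~\ref{thm:gm}).
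\end{itemize}
The only outside result we use is that a rational LP can be tested for feasibility, and an optimal solution found when one exists, in time polynomial in its encoding length \citep{khachiyan}.

\subsection{Related Work}

The model and the theorem that we reprove are from \citet{ganmandal}, who build on the value-set iteration of \citet{ganmajumdar} for stochastic games.

An equivalent model appears earlier as \emph{planning with participation constraints} \citep{zcc-a,zcc-b}, in which an agent's expected onward utility must never be negative.
In the notation of Section~\ref{sec:model}, give the agent the reward $\theta(s)-c(s,a)-\gamma\sum_{s'}p(s'\given s,a)\,\theta(s')$; the onward utility then telescopes to the threshold minus the onward cost.
For finite horizons, \citet{zcc-a} approximate the Pareto frontier of each state by backward recursion.
\citet{zcc-b} give an exact algorithm based on binary searches along these frontiers and an analysis of numerical precision.
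They also extend it to discounted problems, with additive error $\epsilon$ in time polynomial in $\log(1/\epsilon)$.
That algorithm does not relax the constraints and has a better dependence on the accuracy than ours.
What we offer in comparison is a much shorter argument.

Carrying a promised continuation value as a state variable is a classical idea in dynamic contracting \citep{spear}.
\citet{phelan} restrict the promises to a grid and allow lotteries over them, which makes each Bellman update an LP.
Closest to our technique are the promise-form policies of \citet{bernasconi} for finite-horizon persuasion, later adapted to contracts by \citet{bollini}.
Our budget inequality is the analogue of their approximate honesty condition, and the cost estimate in Lemma~\ref{lmm:sound} is a discounted version of \citet[Lemma~2]{bernasconi}.
They too obtain optimal reward under slightly relaxed constraints, as does \citet{mcmahan} for a broad class of constrained MDPs.

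These methods rely on dynamic programming.
Our step is to place the promise-keeping conditions inside the occupancy-measure LP, and to certify its value by merging the histories of an arbitrary feasible policy.
This removes the recursion altogether.
The passage from a randomized memory to an ordinary policy follows the argument of \citet{kuhn}, implemented by the forward algorithm for hidden Markov models \citep{rabiner}.

\section{The S-CMDP Model}
\label{sec:model}

We use the model of \citet{ganmandal}.
There are finite sets $S$ of states and $A$ of actions, an initial state $s_0$, transition probabilities $p(s'\given s,a)$, and a discount factor $\gamma\in(0,1)$.
Rewards $r(s,a)$ and costs $c(s,a)$ lie in $[-1,1]$, and each state has a threshold $\theta(s)$.
All numbers in the input, including the accuracy parameters, are rationals written in binary.

A policy $\pi$ maps each history $h=(s_0,a_0,\dots,s_t)$ to a distribution $\pi(h)=\pi(\cdot\given h)$ on $A$.
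We write $h_t$ for the random history at time $t$.
If $h$ is \emph{reachable}, that is, has positive probability under $\pi$, its onward cost is
\[
V_c^\pi(h)=\E_\pi\Big[\sum_{k\ge0}\gamma^k c(s_{t+k},a_{t+k})\;\Big|\;h_t=h\Big].
\]
The onward reward $V_r^\pi(h)$ is defined in the same way.
Both are at most $H:=1/(1-\gamma)$ in absolute value.

\begin{definition}
A policy $\pi$ is \emph{$\delta$-feasible} if $V_c^\pi(h)\le\theta(s)+\delta$ for every reachable history $h$, where $s$ is the last state of $h$.
It is \emph{feasible} if this holds with $\delta=0$.
It is \emph{$(\epsilon,\delta)$-optimal} if it is $\delta$-feasible and $V_r^\pi(s_0)\ge V_r^{\pi'}(s_0)-\epsilon$ for every feasible policy $\pi'$.
\end{definition}

\section{Why Not the Standard Linear Program?}

The usual occupancy measure merges all histories that end in the same state, and so it yields a stationary policy.
Merging preserves the expected reward, but it gives a history with a cheap continuation the same future as a history with an expensive one.
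This can break the constraint at an earlier history that relied on the cheap continuation.
Indeed, stationary policies can be suboptimal in S-CMDPs and are NP-hard to optimize \citep[Section~3]{ganmandal}.

The remedy is to merge two histories only if they end in the same state \emph{and} their onward costs round to the same number.
There are still only polynomially many classes, and merging now causes only a rounding error per step.

\section{Budgets as Memory: One Linear Program}
\label{sec:lp}

\subsection{The Program}

Fix $\delta>0$ and set
\[
\xi=(1-\gamma)\,\delta/2,\qquad R=\xi\big(\lfloor H/\xi\rfloor+1\big),\qquad B=\xi\ZZ\cap[-R,R].
\]
Thus $R$ is the least multiple of $\xi$ greater than $H$.
A \emph{node} is a state together with a \emph{budget} that respects its threshold up to $\xi$.
The set of nodes is
\[
U=\{(s,b)\in S\times B \;:\; b\le\theta(s)+\xi\}.
\]
Throughout, $u=(s,b)$ and $u'=(s',b')$ denote nodes.

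The variables are a probability distribution $\mu$ on the nodes with state $s_0$ (extended by zero to $U$), and numbers $x(u,a,u')\ge0$.
The intended meaning of $x(u,a,u')$ is the expected discounted number of steps from $u$ to $u'$ that use action $a$.
With the abbreviations $x(u,a)=\sum_{u'}x(u,a,u')$ and $x(u)=\sum_a x(u,a)$, the program is
\begin{align}
\max\quad & \sum_{u,a}x(u,a)\,r(s,a) \tag{LP}\label{eq:lp}\\
\text{s.t.}\quad
& x(u')=\mu(u')+\gamma\sum_{u,a}x(u,a,u')
&&\text{for all } u', \label{eq:flow}\\
& \sum_{b':\,(s',b')\in U}x\big(u,a,(s',b')\big)=p(s'\given s,a)\,x(u,a)
&&\text{for all } u,a,s', \label{eq:dyn}\\
& \sum_{a,u'}x(u,a,u')\,\big(c(s,a)+\gamma b'\big)\le(b+\xi)\,x(u)
&&\text{for all } u. \label{eq:budget}
\end{align}
Eq.~\eqref{eq:flow} is flow conservation.
Eq.~\eqref{eq:dyn} says that the next state is drawn from $p$, while the next budget is ours to choose.
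Eq.~\eqref{eq:budget} says that the budget at $u$ covers, up to $\xi$ and on average, the present cost plus the discounted next budget.

\subsection{From Policies to Solutions}

Any process that obeys the last two rules step by step gives a solution, whatever memory it uses.

\begin{lemma}[Completeness]
\label{lmm:complete}
Let $(u_t,a_t)_{t\ge0}$ be a random sequence of nodes $u_t=(s_t,b_t)$ and actions that starts in the initial state.
Suppose that, for all $t$ and $s'$,
\begin{equation}
\label{eq:run}
\PP(s_{t+1}=s'\given u_t,a_t)=p(s'\given s_t,a_t)
\quad\text{and}\quad
\E\big[c(s_t,a_t)+\gamma b_{t+1}\given u_t\big]\le b_t+\xi .
\end{equation}
Then \eqref{eq:lp} has a feasible solution with objective value $\E\sum_t\gamma^t r(s_t,a_t)$.
\end{lemma}

A feasible policy produces such a process if we take $b_t$ to be its onward cost, rounded up to the grid.

\begin{corollary}
\label{crl:complete}
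For every feasible policy $\pi$, \eqref{eq:lp} has a feasible solution with objective value $V_r^\pi(s_0)$.
\end{corollary}

\subsection{From Solutions to Policies}

Let $(\mu,x)$ be a feasible solution, and let $U^+=\{u:x(u)>0\}$.
Draw $u_0$ from $\mu$, and at the node $u_t=u$ draw $(a_t,u_{t+1})$ from
\[
q(a,u'\given u)=x(u,a,u')/x(u).
\]
By Eq.~\eqref{eq:flow}, this Markov chain starts in $U^+$ and never leaves it.
Its budgets are random and are not part of the history $h_t=(s_0,a_0,\dots,s_t)$, so we average them out and define
\begin{equation}
\label{eq:policy}
\pi(a\given h)=\PP(a_t=a\given h_t=h).
\end{equation}
If $h$ has probability zero in the chain, let $\pi(h)$ be uniform.

\begin{lemma}[Soundness]
\label{lmm:sound}
The policy $\pi$ is $\delta$-feasible, and $V_r^\pi(s_0)$ equals the objective value of $(\mu,x)$.
\end{lemma}

The reason for feasibility is that the chain overspends by at most $\xi$ per step, and these errors are discounted.

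\subsection{Computation and Tractability}

The algorithm solves \eqref{eq:lp} and returns $\mu$ and $q$.
The conditional probability in Eq.~\eqref{eq:policy} is then found in one pass over the history.
This gives our main result.

\begin{theorem}
\label{thm:main}
The program \eqref{eq:lp} can be solved in time polynomial in the input size, $1/\delta$, and $1/(1-\gamma)$.
If it is infeasible, then no feasible policy exists.
Otherwise, an optimal solution defines a $(0,\delta)$-optimal policy $\pi$, and $\pi(h)$ can be computed exactly for any history $h$ in time polynomial in the same quantities and $|h|$.
\end{theorem}

A $(0,\delta)$-optimal policy is $(\epsilon,\delta)$-optimal for every $\epsilon\ge0$, so this settles the algorithmic problem.

\section{Recovering the Value-Set Statement}
\label{sec:vsi}

Gan and Mandal phrase their theorem in terms of the following objects.
Let $\calV^\star(s)\subseteq\mathbb{R}^2$ be the set of reward--cost vectors of feasible policies started at $s$, and put $\ff(s,a)=(r(s,a),c(s,a))$.
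Given sets $\calV(s')\subseteq\mathbb{R}^2$ for $s'\in S$, let $\Phi(\calV)(s)$ consist of all vectors
\[
\vv=\sum_a\barpi(a)\Big(\ff(s,a)+\gamma\sum_{s'}p(s'\given s,a)\,\ww(a,s')\Big)
\quad\text{with}\quad v_2\le\theta(s),
\]
where $\barpi$ is a distribution on $A$ and $\ww(a,s')\in\calV(s')$ whenever $\barpi(a)\,p(s'\given s,a)>0$.
Let $\xPhi(\calV)(s)$ be the convex hull of the points of $\xi\ZZ^2$ that lie within $L_\infty$ distance $\xi$ of some point of $\Phi(\calV)(s)$.
Inclusions between such families of sets are meant state by state.

\begin{theorem}[{\citealp[Theorem~12]{ganmandal}}]
\label{thm:gm}
Fix $\gamma$, let $\epsilon,\delta>0$, and take $\xi=(1-\gamma)\min\{\epsilon,\delta/2\}$.
A fixed point $\xcalV^\star\supseteq\calV^\star$ of $\xPhi$ is computable in time polynomial in the input size, $1/\epsilon$, and $1/\delta$.
Whenever $\xcalV^\star(s_0)$ is nonempty, some $(\epsilon,\delta)$-optimal policy can be evaluated at any history $h$ in time polynomial in these quantities and $|h|$.
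\end{theorem}

The fixed point is obtained by their monotone iteration, which we write as a deletion process on a finite set.
The policy comes from Theorem~\ref{thm:main} and makes no use of the fixed point.
The only link needed is that \eqref{eq:lp} is feasible when $\xcalV^\star(s_0)$ is nonempty, and Lemma~\ref{lmm:complete} supplies it.

\section{Conclusion}

Once the state carries a rounded budget, the infinitely many constraints of an S-CMDP reduce to one linear inequality per node, and the classical LP method applies.
The argument of Section~\ref{sec:lp} also handles $d$ cost functions: take budgets in $B^d$ and read every inequality on costs and budgets coordinatewise.
The program then has polynomial size for each fixed $d$.
Our method does need the tolerance $\delta$, and its running time is polynomial in $1/\delta$ rather than in $\log(1/\delta)$.
It would be interesting to find an equally short argument that gives exact feasibility.

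\appendix

\section{Omitted Proofs}

\subsection{Proofs in Section~\ref{sec:lp}}

\begin{proof}[Proof of Lemma~\ref{lmm:complete}]
Let $\mu$ be the distribution of $u_0$, and let
\[
x(u,a,u')=\sum_{t\ge0}\gamma^t\,\PP(u_t=u,\ a_t=a,\ u_{t+1}=u').
\]
The objective value is $\E\sum_t\gamma^t r(s_t,a_t)$.
We have $x(u')=\sum_t\gamma^t\,\PP(u_t=u')$, and splitting off the term $t=0$ gives Eq.~\eqref{eq:flow}.
Multiply the two conditions in Eq.~\eqref{eq:run} by $\gamma^t\,\PP(u_t=u,a_t=a)$ and $\gamma^t\,\PP(u_t=u)$, respectively, and sum over $t$.
This gives Eqs.~\eqref{eq:dyn} and~\eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:complete}]
Run $\pi$ and put $b_t=\xi\lceil V_c^\pi(h_t)/\xi\rceil$.
Then $b_t\in B$, and $b_t\le\theta(s_t)+\xi$ because $\pi$ is feasible.
So $u_t=(s_t,b_t)$ is a node.
Given $h_t$ and $a_t$, the next state has distribution $p(\cdot\given s_t,a_t)$.
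Moreover,
\[
\E\big[c(s_t,a_t)+\gamma b_{t+1}\given h_t\big]
\le\E\big[c(s_t,a_t)+\gamma V_c^\pi(h_{t+1})\given h_t\big]+\xi
=V_c^\pi(h_t)+\xi\le b_t+\xi .
\]
Since $u_t$ is a function of $h_t$, averaging over $h_t$ gives Eq.~\eqref{eq:run}, and Lemma~\ref{lmm:complete} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:sound}]
By Eq.~\eqref{eq:dyn}, given $h_t$, $u_t$, and $a_t$, the next state of the chain has distribution $p(\cdot\given s_t,a_t)$.
The same therefore holds given only $h_t$ and $a_t$.
Together with Eq.~\eqref{eq:policy}, this shows by induction on $t$ that $h_t$ has the same distribution in the chain as in the MDP under $\pi$.

For $u\in U^+$, let $W_c(u)$ and $W_r(u)$ be the expected discounted cost and reward of the chain started at $u$.
By the Markov property, for every reachable $h$,
\begin{equation}
\label{eq:avg}
V_c^\pi(h)=\E\big[W_c(u_t)\given h_t=h\big],
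\qquad\text{and}\qquad
V_r^\pi(s_0)=\sum_{u\in U^+}\mu(u)\,W_r(u).
\end{equation}

\paragraph{Cost}
Let $D=\max_{u\in U^+}\big(W_c(u)-b\big)$.
For $u\in U^+$, Eq.~\eqref{eq:budget} gives
\[
W_c(u)=\sum_{a,u'}q(a,u'\given u)\big(c(s,a)+\gamma W_c(u')\big)\le b+\xi+\gamma D .
\]
Hence $D\le\xi+\gamma D$, that is, $D\le\xi/(1-\gamma)=\delta/2$.
So $W_c(u)\le\theta(s)+\xi+\delta/2\le\theta(s)+\delta$ for all $u\in U^+$, and $\pi$ is $\delta$-feasible by Eq.~\eqref{eq:avg}.

\paragraph{Reward}
Multiply the identity $W_r(u)=\sum_{a,u'}q(a,u'\given u)\big(r(s,a)+\gamma W_r(u')\big)$ by $x(u)$, sum over $U^+$, and use Eq.~\eqref{eq:flow}:
\[
\sum_u x(u)\,W_r(u)=\sum_{u,a}x(u,a)\,r(s,a)+\sum_{u'}\big(x(u')-\mu(u')\big)\,W_r(u').
\]
After cancellation, the objective value equals $\sum_u\mu(u)W_r(u)=V_r^\pi(s_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $|S|(2H/\xi+3)$ nodes, so \eqref{eq:lp} has polynomial encoding length and can be solved in polynomial time.
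It is bounded, because summing Eq.~\eqref{eq:flow} gives $\sum_u x(u)=H$.
By Corollary~\ref{crl:complete}, if a feasible policy exists, then \eqref{eq:lp} is feasible and its optimum is at least the reward of every feasible policy.
By Lemma~\ref{lmm:sound}, an optimal solution thus defines a $(0,\delta)$-optimal policy $\pi$.

To evaluate $\pi$, let $\alpha_h(u)=\PP(h_t=h,\,u_t=u)$, which vanishes unless the state of $u$ is the last state of $h$.
Then $\alpha_{(s_0)}=\mu$, and
\[
\alpha_{(h,a,s')}(s',b')=\sum_u\alpha_h(u)\,q\big(a,(s',b')\given u\big),
\qquad
\pi(a\given h)=\frac{\sum_{u,u'}\alpha_h(u)\,q(a,u'\given u)}{\sum_u\alpha_h(u)},
\]
with $\pi(h)$ uniform if the denominator is zero.
Let $M$ be the product of the denominators in $\mu$ and $q$; it has polynomially many bits.
After $t$ steps, the entries of $\alpha_h$ are multiples of $M^{-(t+1)}$ in $[0,1]$.
The computation therefore takes polynomial time.
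\end{proof}

\subsection{Proofs in Section~\ref{sec:vsi}}

\begin{proof}[Proof of Theorem~\ref{thm:gm}]
Replace $\delta$ by $\min\{2\epsilon,\delta\}$, so that $\xi$ agrees with Section~\ref{sec:lp}.
For $K\subseteq S\times B^2$, let $\calV_K(s)$ be the convex hull of $\{\bg:(s,\bg)\in K\}$.
A \emph{move from $(s,\bg)$ into $K$} is a distribution $m(a,s',\bg')$ on $A\times K$ whose marginals satisfy $m(a,s')=m(a)\,p(s'\given s,a)$, and whose mean $\vv=\E_m[\ff(s,a)+\gamma\bg']$ satisfies
\[
v_2\le\theta(s)\qquad\text{and}\qquad\|\vv-\bg\|_\infty\le\xi .
\]
These conditions are linear in $m$.
Let $T(K)$ be the set of pairs in $S\times\xi\ZZ^2$ that have a move into $K$.
The vectors $\ww(a,s')\in\calV_K(s')$ are exactly the means of distributions on $\{\bg':(s',\bg')\in K\}$, so $\xPhi(\calV_K)=\calV_{T(K)}$.

\paragraph{The Fixed Point}
The map $T$ is monotone.
Also $T(K)\subseteq S\times B^2$, because $(s,\bg)\in T(K)$ implies $\|\bg\|_\infty\le1+\gamma R+\xi<R+\xi$.
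So iterating $T$ from $S\times B^2$ only deletes pairs.
After at most $|S||B|^2$ rounds, each with at most $|S||B|^2$ LP tests, we reach a set $K^\star=T(K^\star)$.
Then $\xcalV^\star:=\calV_{K^\star}$ is a fixed point of $\xPhi$.

The inclusion $\calV^\star\subseteq\calV_K$ holds for $K=S\times B^2$, and each round preserves it:
\[
\calV^\star\subseteq\Phi(\calV^\star)\subseteq\Phi(\calV_K)\subseteq\xPhi(\calV_K)=\calV_{T(K)}.
\]
The first inclusion holds because every reachable continuation of a feasible policy is feasible, and the second because $\Phi$ is monotone.
The third holds because every point is a convex combination of the corners of its grid cell.
Hence $\calV^\star\subseteq\xcalV^\star$.

\paragraph{The Policy}
Suppose that $(s_0,\bg_0)\in K^\star$.
Choosing a move into $K^\star$ from each element of $K^\star$ defines a Markov chain $(s_t,\bg_t)$, with actions $a_t$, started at $(s_0,\bg_0)$.
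Let $b_t$ be the second coordinate of $\bg_t$.
By the definition of a move, $b_t\le\theta(s_t)+\xi$, so $u_t=(s_t,b_t)$ is a node.
For the same reason, Eq.~\eqref{eq:run} holds when we condition on $(s_t,\bg_t)$ in place of $u_t$, and hence it holds as stated.
By Lemma~\ref{lmm:complete}, \eqref{eq:lp} is feasible, and Theorem~\ref{thm:main} provides the policy.
\end{proof}

\end{document}
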